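\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Var}{\mathrm{Var}}

\title{Global attraction and optimality of JSQ($d$) with oldest-first tie breaking for job sizes with increasing hazard rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under JSQ($d$), each job joins the shortest of $d$ randomly sampled queues. With first-come-first-served (FCFS) servers, the mean field fixed point is known to describe the stationary regime at every load when the job sizes have a decreasing hazard rate. We treat the opposite class, that of increasing hazard rates, under the condition that ties go to the server whose job has been in service the longest. Random tie breaking is not covered.

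For every such job size distribution, every $d\ge2$ and every load below one, we show that the fixed point is unique and attracts all initial states with uniformly integrable queue lengths. The stationary tail probabilities of the system with $N$ servers differ from the fixed point by $O(1/N)$, with constants that depend on neither the distribution nor the load. Moreover, in a stationary regime, no dispatcher that ignores job sizes and picks one of $d$ sampled FCFS servers has a smaller mean queue length than the fixed point. The policy is therefore asymptotically optimal in this class.

We also prove global attraction, for all block sizes, of the mean field model of $d$-choices garbage collection under uniform random writes.
\end{abstract}

\section{Introduction}

A large system of queues is usually analyzed through the fixed point of a mean field model. The main difficulty in justifying this is to show that the system approaches the fixed point from any initial state. The standard example is JSQ($d$), where a job joins the shortest of $d$ randomly sampled queues. For exponential job sizes its analysis goes back to \cite{VDK,Mitz}.

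Much less is known for other job sizes. Bramson, Lu and Prabhakar \cite{BLP} proved that FCFS queues become independent in the stationary regime if the hazard rate is decreasing, or if the load is small enough. Van Houdt \cite{VH} gave a simple proof of global attraction for a class of models with hyperexponential job sizes, based on a Coxian representation and a new partial order. At high load both papers rely on an old job being worse than a new one. This fails for Erlang, uniform and all other non-exponential distributions with an increasing hazard rate (IHR). The limit over finite time scales \cite{AR} and its fixed points \cite{AgR} have been studied for general job sizes, and \cite{LGY} treats Coxian distributions of order two when $d$ grows with the number of servers. For fixed $d$, we know of no result on the stationary regime that covers the IHR class at all loads.

In this paper we obtain such a result by specifying how ties are broken. Among the shortest sampled queues, the job joins the one whose current job has been in service the longest. We call this policy OJSQ($d$). It uses neither the job sizes nor their distribution. For FCFS servers, IHR job sizes, $d\ge2$ and load $\lambda<1$ we prove the following.
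\begin{itemize}
\item There is a unique fixed point. In the stationary system with $N$ servers, the joint tail probabilities of any fixed number of servers factorize according to it, up to an error $O(1/N)$ (Theorem~\ref{th:stat}).
\item The fixed point attracts the system uniformly in $N$ whenever the initial queue lengths are uniformly integrable (Theorem~\ref{th:global}).
\item For every $N$, the fixed point is a lower bound, in the increasing convex order, on the stationary queue length under any size-blind policy that picks one of the $d$ sampled servers (Theorem~\ref{th:opt}).
\end{itemize}
Together these results identify the best mean response time that such a dispatcher can achieve in a large system.

The proofs rest on two ideas. First, we order the states of a server totally, by queue length and then by decreasing age of the job in service. Service respects this order because the hazard rate increases, and routing respects it because of the tie breaking rule. Second, we work with the finite system and bound the effect of one extra job, integrated over all future time. Work conservation gives this bound for the fraction of busy servers, and a Volterra equation carries it from each queue length to the next. This yields variances of order $1/N$ without any study of a limiting dynamical system. For exponential job sizes, convergence rates were obtained by other methods in \cite{LM,Ying,Gast}.

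The use of service progress in routing is not new. Weber \cite{Weber} studied the optimality of shortest queue routing for IHR job sizes when all servers are observed. Mitzenmacher \cite{Mitz99} approximated constant job sizes by Erlang stages that the dispatcher can count. Hellemans and Van Houdt \cite{HVH2} analyzed policies based on attained service, aimed at highly variable jobs, while assuming asymptotic independence. For constant job sizes OJSQ($d$) joins the sampled server with the least work, a policy covered by \cite{BLP,HVH1}. Comparing monotone systems through their workload is an idea we take from \cite{BLP,VH}.

The garbage collection model of \cite{VHgc} also selects the most advanced of $d$ components. To our knowledge, its global attraction for $d\ge2$ was proved only for blocks of two pages. We prove it for all block sizes under uniform random writes (Theorem~\ref{th:gc}).

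Section~\ref{sec:ihr} introduces the job size distributions. Sections~\ref{sec:model} and~\ref{sec:ex} present the model and examples, and Section~\ref{sec:order} the order. The main theorems are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:proof} and~\ref{sec:opt}. Section~\ref{sec:gc} deals with garbage collection and Section~\ref{sec:concl} concludes.

\section{Increasing hazard rates}\label{sec:ihr}

\begin{defin}
A distribution with survival function $\bar G$ is IHR if there are $\omega\in(0,\infty]$ and a non-decreasing, right-continuous $h:[0,\omega)\to[0,\infty)$ such that $\bar G(a)=\exp(-\int_0^a h)$ for $a<\omega$ and $\bar G(a)=0$ for $a\ge\omega$.
\end{defin}

An atom at $\omega$ is allowed. Throughout, the mean job size equals one. For a function $u$ on $[0,\omega)$ we write $\|u\|=\sup|u|$, and $u(\omega)=\lim_{a\uparrow\omega}u(a)$ when the limit exists. For $b<\omega$ and $b\le a\le\omega$ let
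\[
m(b,a)=\frac1{\bar G(b)}\int_b^a\bar G(y)\,dy .
\]
This is the mean time that a job of age $b$ still spends in service before reaching age $a$. The mean remaining size $m(b,\omega)$ is non-increasing in $b$ and equals $1$ at $b=0$. For $a<\omega$ define
\[
\kappa(b,a)=1-h(b)m(b,a),\qquad (Kf)(a)=\int_0^a\kappa(b,a)f(b)\,db .
\]
We have $\kappa\ge0$, since $h(b)\int_b^a\bar G\le\int_b^a h\bar G\le\bar G(b)$. Further $\kappa=-\partial m/\partial b$ almost everywhere. Hence $K$ is a positive operator with
\begin{equation}\label{eq:K1}
(K1)(a)=m(0,a)\le1,\qquad (K1)(\omega)=1 .
\end{equation}
All our estimates pass from one queue length to the next by means of the following lemma.

\begin{lem}\label{lem:volt}
Let $u,r,q$ be bounded measurable functions on $[0,\omega)$ with $0\le q\le d$ and
\[
u=u(0)+K(r-qu).
\]
Then $u=u(0)\alpha+\beta$ for functions with $e^{-d}\le\alpha\le1$ and $\|\beta\|\le\|r\|$, where $\beta\ge0$ if $r\ge0$. In particular, if $u(\omega)$ exists,
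\begin{equation}\label{eq:volt}
\|u\|\le e^d\bigl(|u(\omega)|+2\|r\|\bigr).
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:volt}.
\end{proof}

\section{The form of the model}\label{sec:model}

There are $N$ FCFS servers with infinite buffers. Jobs arrive as a Poisson process of rate $\lambda N$, with $0<\lambda<1$, and have i.i.d.\ IHR sizes. A busy server is in state $(n,a)$ if it holds $n$ jobs and the job in service has age $a\in[0,\omega)$. An idle server is in state $0=(0,0)$. An arrival turns $x=(n,a)$ into $x+1=(n+1,a)$. A completion turns it into $(n-1,0)$. Completions occur at rate $h(a)$, and are forced when the age reaches $\omega$.

For each job, $d\ge2$ servers are sampled uniformly with replacement. A policy is \emph{admissible} if it immediately assigns the job to a sampled server, using only the past and present states of all servers, the samples so far and independent randomness. OJSQ($d$) picks a sampled server with the smallest $n$ and, among these, the largest $a$. Servers in identical states are chosen between at random.

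For $k\ge1$ and $0\le a\le\omega$ let
\[
U_{k,a}=\{(n,c): n>k,\text{ or } n=k\text{ and }c<a\}.
\]
Thus $U_{k,\omega}=\{n\ge k\}$ and $U_{k+1,\omega}=U_{k,0}$. Let $F_k(a,t)$ be the fraction of servers in $U_{k,a}$ at time $t$, and let $f_k(a,t)$ be its mean. Let $A_k(a,t)$ be the probability that a job arriving at time $t$ joins a server in $U_{k,a}$, and put $A_0=1$. If all sampled servers are in $U_{k,a}$, then so is the chosen one. Therefore
\begin{equation}\label{eq:A}
A_k(a,t)\ge E[F_k(a,t)^d],\quad\text{with equality for OJSQ($d$).}
\end{equation}

\begin{prop}\label{prop:bal}
For any admissible policy, $k\ge1$, $a<\omega$ and $T>0$,
\begin{multline}\label{eq:bal}
\int_0^T\bigl(f_k(a,t)-f_k(0,t)\bigr)dt\\
=K\Bigl[\lambda\int_0^T\bigl(A_{k-1}(\cdot,t)-A_k(\cdot,t)\bigr)dt+f_k(\cdot,0)-f_k(\cdot,T)\Bigr](a).
\end{multline}
Let $W(t)$ be the average over the servers of $v(n,a)=n-1+m(a,\omega)$. For a deterministic initial state,
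\begin{equation}\label{eq:work}
\int_0^Tf_1(\omega,t)\,dt=\lambda T+W(0)-E[W(T)].
\end{equation}
\end{prop}
\begin{proof}
Fix $a$. Put $\psi_k(x)=\int_0^a\kappa(b,a)1[x\in U_{k,b}]\,db$ and $\psi_0=m(0,a)$. Then $\psi_k(n,c)$ equals $m(0,a)$ if $n>k$, equals $m(c,a)$ if $n=k$ and $c<a$, and vanishes otherwise.

The drift of $\psi_k$ due to service is $\partial_cm(c,a)-h(c)m(c,a)=-1$ on $\{n=k,\ c<a\}$, and zero elsewhere. Forced completions do not change $\psi_k$, and $\psi_k(x+1)=\psi_{k-1}(x)$. The average of $\psi_k$ over the servers is $(KF_k)(a)$, and its mean at the chosen server is $(KA_k)(a)$. Dynkin's formula now gives \eqref{eq:bal}.

In the same way, $v$ has drift $-1$ at a busy server, does not change at a forced completion, and increases by one at an arrival. This gives \eqref{eq:work}.
\end{proof}

We speak of a stationary regime if the joint law of the server states does not depend on $t$. With $A_k$ averaged over $t\in[0,1]$, equation \eqref{eq:bal} then becomes
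\begin{equation}\label{eq:stat}
f_k=f_k(0)+\lambda K(A_{k-1}-A_k),\qquad k\ge1 .
\end{equation}
As $A_k\to0$ pointwise, summing over $k\ge j$ yields
\begin{equation}\label{eq:sum}
\sum_{k\ge j}\bigl(f_k-f_k(0)\bigr)=\lambda KA_{j-1}.
\end{equation}
Letting $a\uparrow\omega$ and using \eqref{eq:K1}, we find
\begin{equation}\label{eq:tail}
f_1(\omega)=\lambda,\qquad f_j(\omega)\le\lambda A_{j-1}(\omega).
\end{equation}
The mean field model replaces $E[F_k^d]$ by $E[F_k]^d$.

\begin{defin}
A fixed point is a probability measure $\pi$ on the server states whose tails $\pi_k(a)=\pi(U_{k,a})$, with $\pi_0=1$, satisfy
\begin{equation}\label{eq:fp}
\pi_k=\pi_k(0)+\lambda K(\pi_{k-1}^d-\pi_k^d),\qquad k\ge1 .
\end{equation}
We write $p_k=\pi_k(\omega)$ for the probability of holding at least $k$ jobs.
\end{defin}

The derivation of \eqref{eq:sum} and \eqref{eq:tail} applies to a fixed point, with $A_k=\pi_k^d$. Hence
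\begin{equation}\label{eq:pk}
p_1=\lambda,\qquad p_k\le\lambda p_{k-1}^d,\qquad p_k\le\lambda^{(d^k-1)/(d-1)} .
\end{equation}

\section{Examples}\label{sec:ex}

\paragraph{Exponential job sizes.} Here $\kappa(b,a)=e^{-(a-b)}$, so $(Kf)(\omega)=f(\omega)$ for bounded monotone $f$. Equality holds in \eqref{eq:pk} and we recover the formula of \cite{VDK,Mitz}. The exponential distribution thus has the largest tails $p_k$ in the IHR class.

\paragraph{Constant job sizes.} Here $\omega=1$, $h=0$ and $\kappa=1$. Equation \eqref{eq:fp} reads $\pi_k'=\lambda(\pi_{k-1}^d-\pi_k^d)$, where $\pi_k(a)$ is the probability that the workload exceeds $k-a$.

\paragraph{Other job sizes.} The IHR class contains the Erlang, hypoexponential and uniform distributions, as well as the gamma and Weibull distributions with shape parameter at least one. It is closed under convolution \cite{BP}.

\section{State space and order}\label{sec:order}

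We embed the server states in $\mathbb Z\times[0,\omega)$ and order this set totally:
\[
(n,a)\le(n',a')\quad\text{if}\quad n<n',\ \text{ or }\ n=n'\text{ and }a\ge a'.
\]
The idle state is the smallest server state, and OJSQ($d$) picks the smallest sampled state. The map $x\mapsto x+1$ and the function $v$ are non-decreasing. For $a<\omega$ we have $U_{k,a}=\{x:x>(k,a)\}$.

A \emph{configuration} $\bx$ is a list of $N$ server states, up to permutation. We write $\bx\le\by$ if the sorted lists are ordered componentwise.

We construct OJSQ($d$) from all initial configurations at once. Take independent unit rate Poisson processes $\Pi_1,\dots,\Pi_N$ on $[0,\infty)^2$. The \emph{free flow} driven by $\Pi_i$ acts on $\mathbb Z\times[0,\omega)$ as follows. The age grows at unit speed. The state jumps from $(n,a)$ to $(n-1,0)$ at time $t$ if $\Pi_i$ has a point $(t,y)$ with $y<h(a)$, or if the age reaches $\omega$. The free flow is non-increasing in time and commutes with $x\mapsto x+1$.

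Start from the sorted initial list. Between arrivals, entry $i$ equals the maximum of $0$ and its free flow. At an arrival, sort the list in increasing order and add a job to entry $J$, where $J$ is the minimum of $d$ independent uniform indices. The resulting configuration has the law of OJSQ($d$).

\begin{prop}\label{prop:mono}
In this construction, $\bx(0)\le\by(0)$ implies $\bx(t)\le\by(t)$ for all $t\ge0$.
\end{prop}
\begin{proof}
Let $(n,a)\le(n',a')$ follow the same free flow. If $n=n'$, then $a\ge a'$ and $h(a)\ge h(a')$, so a jump of the larger state is also a jump of the smaller one. If $n<n'$, the larger state jumps to $(n'-1,0)$, which dominates all states with fewer than $n'$ jobs. Hence the free flow preserves the order. So do taking the maximum with $0$, sorting, and adding a job to the same entry of both lists.
\end{proof}

To see why the tie breaking rule is needed, let $d=2$ and $0<a<\omega$. In both $\bx$ and $\by$, put half of the servers in state $(1,0)$. Let the other half be idle in $\bx$ and in state $(1,a)$ in $\by$. Then $\bx\le\by$, and both have half of their servers in $U_{1,a}$. With random ties, arrivals increase this fraction at rate $3\lambda/4$ in $\bx$ but only at rate $\lambda/2$ in $\by$, so the order is lost. Under OJSQ($2$) both rates equal $3\lambda/4$.

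\section{Global attraction}\label{sec:main}

In the following three theorems the servers are FCFS, the job sizes are IHR with mean one, $d\ge2$ and $0<\lambda<1$. Set
\[
L=(2d+3)e^d,\qquad \gamma=\log L/\log d .
\]
We have not tried to optimize these constants.

\begin{theo}[Stationary regime]\label{th:stat}
There is a unique fixed point $\pi$. For every $N$, OJSQ($d$) has a unique stationary distribution. Let $X_1,\dots,X_N$ be the stationary server states and $Q$ the queue length of server $1$. For $\ell\le N$, $1\le k_i\le k$ and $a_i\in[0,\omega]$,
\begin{equation}\label{eq:chaos}
\Bigl|P[X_i\in U_{k_i,a_i}\text{ for }i=1,\dots,\ell]-\prod_{i=1}^\ell\pi_{k_i}(a_i)\Bigr|\le\frac{\ell^2L^{k+2}}N .
\end{equation}
Moreover,
\begin{equation}\label{eq:mean}
\sum_{k\ge1}\bigl|P[Q\ge k]-p_k\bigr|\le\frac{4L^4(1+\log N)^\gamma}{(1-\lambda)^{\gamma+1}N}.
\end{equation}
\end{theo}

\begin{theo}[Global attraction]\label{th:global}
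Start OJSQ($d$) with queue lengths $n_1,\dots,n_N$ and arbitrary ages. For all integers $k,M\ge1$, all $a\in[0,\omega]$ and $t>0$,
\[
E\bigl|F_k(a,t)-\pi_k(a)\bigr|\le\frac{L^k}t\Bigl(M+\frac\lambda{1-\lambda}\Bigr)+\frac1N\sum_{i=1}^N(n_i-M)^++\frac{2L^{k+2}}{\sqrt N}.
\]
\end{theo}

If the empirical distributions of the initial queue lengths are uniformly integrable, the left hand side therefore tends to zero as $t$ and $N$ tend to infinity in any manner.

\begin{theo}[Optimality]\label{th:opt}
Consider any $N$ and any admissible policy in a stationary regime. The queue length $Q$ of a uniformly chosen server satisfies
\[
E[(Q-j)^+]\ge\sum_{k>j}p_k,\qquad j\ge0 .
\]
\end{theo}

By Little's law, the stationary mean response time of any admissible policy is at least $\sum_{k\ge1}p_k/\lambda$. This includes JSQ($d$) with random ties. By \eqref{eq:mean}, OJSQ($d$) attains the bound up to $O((\log N)^\gamma/N)$ for fixed $d$ and $\lambda$.

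\section{Proof of Theorems \ref{th:stat} and \ref{th:global}}\label{sec:proof}

The policy in this section is OJSQ($d$). In the first two lemmas, $\by$ is obtained from $\bx$ by adding $j$ jobs to arbitrary servers. We let $\delta_k(a,t)$ be the value of $f_k(a,t)$ for initial configuration $\by$ minus its value for $\bx$. Proposition~\ref{prop:mono} gives $\delta_k\ge0$. Bounds proved for $a<\omega$ extend to $a=\omega$ by taking limits.

\begin{lem}\label{lem:sup}
We have $\delta_k(a,t)\le j/N$ for all $k$, $a$ and $t$.
\end{lem}
\begin{proof}
Let $\mathcal C$ be the set of non-decreasing functions $\phi$ on $\mathbb Z\times[0,\omega)$ with $\phi(x+1)=\phi(x)+1$. Let $Z^x$ be the state reached from $x$ by the free flow after a fixed time. If $\phi\in\mathcal C$, then $\tilde\phi(x)=E[\phi(Z^x)]$ is in $\mathcal C$ as well. Since the order is total,
\[
\phi(z\vee0)=\phi(z)-\phi(z\wedge0)+\phi(0).
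\]
For $x\le y$ we have $Z^x\le Z^y$, and hence
\begin{equation}\label{eq:clip}
E[\phi(Z^y\vee0)-\phi(Z^x\vee0)]\le\tilde\phi(y)-\tilde\phi(x).
\end{equation}
Condition on the arrival times and the indices $J$, and let
\[
\Gamma(t)=\sup_{\phi\in\mathcal C}E\sum_{i=1}^N\bigl(\phi(y_i(t))-\phi(x_i(t))\bigr).
\]
Then $\Gamma(0)=j$. By \eqref{eq:clip}, $\Gamma$ does not increase between arrivals. An arrival adds one to both $\sum_i\phi(y_i)$ and $\sum_i\phi(x_i)$. Thus $\Gamma(t)\le j$.

Now take
\[
\phi(x)=\sum_{n\in\mathbb Z}\bigl(1[x>(n,a)]-1[0>(n,a)]\bigr),
\]
which belongs to $\mathcal C$. Every term is non-decreasing in $x$, and the term $n=k$ is the indicator of $U_{k,a}$. Hence $N\delta_k(a,t)\le j$.
\end{proof}

\begin{lem}\label{lem:int}
We have $\int_0^\infty\delta_k(a,t)\,dt\le L^kj/N$ for all $k$ and $a$.
\end{lem}
\begin{proof}
Fix $T$ and put $D_k(a)=\int_0^T\delta_k(a,t)\,dt$. Let $B_k(a)$ be the integral over $[0,T]$ of the corresponding difference of $A_k(a,t)$. Then $B_0=0$. By \eqref{eq:A} and Proposition~\ref{prop:mono}, $0\le B_k\le dD_k$. We can therefore write $\lambda B_k=qD_k$ with $0\le q\le d$. Subtracting \eqref{eq:bal} for the two systems gives
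\[
D_k=D_k(0)+K(r-qD_k),\qquad r=\lambda B_{k-1}+\delta_k(\cdot,0)-\delta_k(\cdot,T).
\]
Put $D_0=0$. Lemma~\ref{lem:sup} and \eqref{eq:volt} yield
\[
\|D_k\|\le e^d\bigl(D_k(\omega)+2d\|D_{k-1}\|+2j/N\bigr).
\]
The values of $W$ in the two systems differ by $j/N$ at time $0$ and are ordered at time $T$. So \eqref{eq:work} gives $D_1(\omega)\le j/N$. For $k\ge2$ we have $D_k(\omega)=D_{k-1}(0)\le\|D_{k-1}\|$. By induction $\|D_k\|\le L^kj/N$, uniformly in $T$.
\end{proof}

\begin{lem}\label{lem:erg}
For every $N$, the system has a unique stationary distribution and converges to it in total variation from every initial state. This distribution is exchangeable and satisfies $P[Q\ge k]\le\lambda P[Q\ge k-1]$ for $k\ge1$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:erg}.
\end{proof}

We next use the variance identity that follows from the Clark--Ocone formula for Poisson processes \cite{LP}. Let $\Phi$ be a bounded function of a Poisson process on $[0,T]\times\mathbb Y$ with $\sigma$-finite intensity $dt\,\nu(dy)$. Let $\nabla_{t,y}\Phi$ be the change in $\Phi$ caused by adding the point $(t,y)$, and let $\mathcal F_{t-}$ be generated by the points before time $t$. Then
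\begin{equation}\label{eq:CO}
\Var\,\Phi=E\int_0^T\!\!\int\bigl(E[\nabla_{t,y}\Phi\mid\mathcal F_{t-}]\bigr)^2\,\nu(dy)\,dt .
\end{equation}

\begin{prop}\label{prop:var}
In the stationary regime, $\Var\,F_k(a)\le2L^k/N$.
\end{prop}
\begin{proof}
Let $g_t(\bx)$ be the mean of $F_k(a,t)$ for initial configuration $\bx$. Let $R(\bx,\bx')$ be the rate of the jump $\bx\to\bx'$ due to arrivals and unforced completions. Apply \eqref{eq:CO} to $\Phi=F_k(a,T)$ in the construction of Section~\ref{sec:order}, conditionally on a stationary initial configuration $\bx$. An added point either has no effect or causes one of these jumps. By the Markov property and stationarity,
\[
\Var\,F_k(a)=\Var\,g_T(\bx)+E\sum_{\bx'}R(\bx,\bx')\int_0^T\bigl(g_t(\bx')-g_t(\bx)\bigr)^2dt .
\]
The first term tends to zero as $T\to\infty$, by Lemma~\ref{lem:erg}.

The configurations $\bx$ and $\bx'$ are ordered, and the larger one is at most the smaller one with one job added. For a completion this holds because $(n-1,0)\le(n,a)\le(n,0)$. Proposition~\ref{prop:mono} and Lemmas~\ref{lem:sup} and~\ref{lem:int} thus bound the integral by $(1/N)(L^k/N)$.

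The stationary mean number of jobs is finite, so completions occur at mean rate $\lambda N$. Hence $E\sum_{\bx'}R(\bx,\bx')\le2\lambda N$, and the result follows.
\end{proof}

\begin{lem}\label{lem:stab}
Let $f_k$ and $\tilde f_k$ be the tails of two probability measures on the server states. Assume that both satisfy \eqref{eq:stat}, with $A_0=\tilde A_0=1$, $A_k=f_k^d+\epsilon_k$ and $\tilde A_k=\tilde f_k^d+\tilde\epsilon_k$, where $0\le\epsilon_k,\tilde\epsilon_k\le\eta L^k$. If $f_1(\omega)=\tilde f_1(\omega)$, then $\|f_k-\tilde f_k\|\le2\eta L^{k+1}$.
\end{lem}
\begin{proof}
Let $u_k=f_k-\tilde f_k$ and $u_0=0$. Write $\lambda(f_k^d-\tilde f_k^d)=qu_k$ with $0\le q\le d$. Then $u_k=u_k(0)+K(r-qu_k)$, where $\|r\|\le d\|u_{k-1}\|+2\eta L^k$. As $u_k(\omega)=u_{k-1}(0)$, inequality \eqref{eq:volt} gives
\[
\|u_k\|\le(2d+1)e^d\|u_{k-1}\|+4e^d\eta L^k .
\]
The claim follows by induction.
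\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Let $f_k^N$ be the stationary mean of $F_k$. It satisfies \eqref{eq:stat} with $A_k=E[F_k^d]$, and $f_1^N(\omega)=\lambda$. Taylor's formula and Proposition~\ref{prop:var} give
\[
0\le A_k-(f_k^N)^d\le\tbinom d2\Var\,F_k\le d^2L^k/N .
\]
For $N'\ge N$, Lemma~\ref{lem:stab} with $\eta=d^2/N$ shows that $\|f_k^N-f_k^{N'}\|\le L^{k+2}/N$, because $2d^2\le L$. So $f_k^N$ converges uniformly to some $\pi_k$, and
\begin{equation}\label{eq:bias}
\|f_k^N-\pi_k\|\le L^{k+2}/N .
\end{equation}
Since $f^N_k\le\lambda^k$ by Lemma~\ref{lem:erg}, the $\pi_k$ are the tails of a probability measure. They satisfy \eqref{eq:fp}. Uniqueness follows from \eqref{eq:pk} and Lemma~\ref{lem:stab} with $\eta=0$.

By exchangeability, the probability in \eqref{eq:chaos} differs from $E\prod_iF_{k_i}(a_i)$ by at most $\binom\ell2/N$. A second order expansion of the product around the means, combined with Proposition~\ref{prop:var} and the Cauchy--Schwarz inequality, shows that this expectation is within $\ell(\ell-1)L^k/N$ of $\prod_if^N_{k_i}(a_i)$. By \eqref{eq:bias}, the latter is within $\ell L^{k+2}/N$ of $\prod_i\pi_{k_i}(a_i)$. Adding the three errors gives \eqref{eq:chaos}.

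Finally, let $k_0\ge1$ be the smallest integer with $\lambda^{d^{k_0-1}}\le1/N$. Then $p_{k_0}\le1/N$ by \eqref{eq:pk}. The terms $k\le k_0$ in \eqref{eq:mean} add up to at most $2L^{k_0+2}/N$. Both $P[Q\ge k]$ and $p_k$ shrink at least by a factor $\lambda$ at each step, so the other terms add up to at most
\[
\frac{P[Q\ge k_0]+p_{k_0}}{1-\lambda}\le\frac{2L^{k_0+2}}{(1-\lambda)N}.
\]
As $d^{k_0}\le d^2(1+\log N)/(1-\lambda)$ and $L=d^\gamma$, we obtain \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:global}]
Remove waiting jobs until every initial queue length is at most $M$. By Proposition~\ref{prop:mono} and Lemma~\ref{lem:sup}, this changes $F_k(a,t)$ by at most $\sum_i(n_i-M)^+/N$ in $L^1$. Call the resulting system $\bx(t)$.

Couple it with a stationary system $\by(t)$, a system $\bx^-(t)$ that starts empty, and a system $\bx^+(t)$ that starts from $\by(0)+M$. Here $+M$ adds $M$ jobs to every server. Both $\bx(t)$ and $\by(t)$ lie between $\bx^-(t)$ and $\bx^+(t)$. Their values of $F_k(a,t)$ therefore differ in $L^1$ by at most
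\[
e(t)=f_k^+(a,t)-f_k^-(a,t),
\]
where $f_k^\pm$ refers to $\bx^\pm$.

We claim that $e$ is non-increasing. We have $\bx^-(t)\ge\bx^-(0)$. We also have $\bx^+(t)\le\by(t)+M$, because the shift commutes with the free flow, sorting and arrivals, while $(z+M)\vee0\le(z\vee0)+M$. The configuration $\by(t)+M$ has the law of $\bx^+(0)$. By the Markov property and Proposition~\ref{prop:mono}, $f_k^-$ is non-decreasing and $f_k^+$ is non-increasing in $t$, which proves the claim.

Setting all ages in $\bx^+(0)$ to zero makes it larger, and the result is obtained from the empty configuration by adding jobs. Lemmas~\ref{lem:int} and~\ref{lem:erg} thus give
\[
t\,e(t)\le\int_0^\infty e(s)\,ds\le L^k\Bigl(M+\frac\lambda{1-\lambda}\Bigr).
\]
For the stationary system, Proposition~\ref{prop:var} and \eqref{eq:bias} give
\[
E|F_k(a)-\pi_k(a)|\le\sqrt{2L^k/N}+L^{k+2}/N\le2L^{k+2}/\sqrt N.\qedhere
\]
\end{proof}

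\section{Proof of Theorem \ref{th:opt}}\label{sec:opt}

We may assume that $E[Q]<\infty$. Put
\[
u_j=\sum_{k\ge j}(f_k-\pi_k),\qquad j\ge1 .
\]
These functions are bounded, $\|u_j\|\to0$, and $u_j(0)=u_{j+1}(\omega)$. Since $u_{j+1}(\omega)=E[(Q-j)^+]-\sum_{k>j}p_k$, it suffices to show that all $u_j$ are non-negative.

Applying \eqref{eq:sum} to the policy and to the fixed point gives
\[
u_j=u_j(0)+\lambda K(A_{j-1}-\pi_{j-1}^d).
\]
In particular $u_1$ is constant. Let $j\ge2$. By \eqref{eq:A} and Jensen's inequality, $r_j=\lambda(A_{j-1}-f_{j-1}^d)$ is non-negative. Since $f_{j-1}-\pi_{j-1}=u_{j-1}-u_j$, there is a function $0\le q_j\le d$ such that
\begin{equation}\label{eq:uj}
u_j=u_j(0)+K(r_j+q_ju_{j-1}-q_ju_j).
\end{equation}

Suppose that $\inf_{j,a}u_j(a)=-\eta<0$. The functions $\hat u_j=u_j+\eta$ are non-negative and also satisfy \eqref{eq:uj}. Lemma~\ref{lem:volt}, with $r=r_j+q_j\hat u_{j-1}\ge0$, yields
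\[
\inf\hat u_j\ge e^{-d}\hat u_j(0)\ge e^{-d}\inf\hat u_{j+1}.
\]
This holds for $j=1$ as well, because $\hat u_1$ is constant. Choose $j_0$ such that $\hat u_j\ge\eta/2$ for all $j\ge j_0$. Then $\hat u_j\ge e^{-dj_0}\eta/2$ for every $j$, which contradicts $\inf_{j,a}\hat u_j(a)=0$.\qed

\section{Garbage collection}\label{sec:gc}

In the model of \cite{VHgc}, a flash drive consists of blocks of $b$ pages, and a fraction $\rho$ of all pages is valid. Writes invalidate pages uniformly at random. When space is needed, the block with the fewest valid pages among $d$ sampled blocks is cleaned and refilled. Let $w_i$ be the fraction of blocks with at least $i$ valid pages, with $w_{b+1}=0$. The mean field model is
\begin{equation}\label{eq:gc}
\frac{dw_i}{dt}=1-w_i^d-\Bigl(b-\sum_{j=1}^bw_j^d\Bigr)\frac{i(w_i-w_{i+1})}{b\rho},\qquad i=1,\dots,b,
\end{equation}
on the forward invariant set $\Delta=\{1\ge w_1\ge\dots\ge w_b\ge0,\ \sum_iw_i=b\rho\}$.

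No two distinct points of $\Delta$ are ordered componentwise, so the argument of Section~\ref{sec:order} does not apply. We compare instead the cleaning rates that would keep the different $w_i$ constant.

\begin{theo}\label{th:gc}
For all integers $b,d\ge1$ and $0<\rho<1$, the system \eqref{eq:gc} has a unique fixed point in $\Delta$, and every trajectory in $\Delta$ converges to it.
\end{theo}
\begin{proof}
Let $g(w)=1-w^d$, $g_i=g(w_i)$ and $c=b\rho/\sum_{j\le b}g_j$. As $\rho\le c\le\rho/(1-\rho)$, we may multiply the vector field by $c$ and study
\[
w_i'=cg_i-i(w_i-w_{i+1}).
\]
Here
\[
(1-w_i)'\ge i(1-w_{i+1})-(i+cd)(1-w_i).
\]
Downward induction on $i$ gives $w_i(t)<1$ for $t>0$. From time $1$ onwards, trajectories therefore stay in a compact set on which all $g_i$ are positive.

Define $z_i=i(w_i-w_{i+1})/g_i$ for $i\le b$, and $z_{b+1}=c$. Since $\sum_ii(w_i-w_{i+1})=b\rho$,
\[
c=\frac{\sum_{i\le b}g_iz_i}{\sum_{i\le b}g_i},\qquad w_i'=g_i(c-z_i)\quad(i\le b+1).
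\]
Differentiating $z_i$ for $i\le b$ gives
\begin{equation}\label{eq:z}
z_i'=\frac i{g_i}\bigl[g_{i+1}(z_{i+1}-z_i)+\theta_i(c-z_i)\bigr],
\end{equation}
where $\theta_i=g_i+g'(w_i)(w_{i+1}-w_i)-g_{i+1}$. We have $\theta_i\ge0$ because $g$ is concave. As $c$ is an average of $z_1,\dots,z_b$, equation \eqref{eq:z} shows that $\max_iz_i$ is non-increasing. It thus equals a constant $\bar z$ on the limit set of the trajectory.

Consider a trajectory in this limit set and let $y_i=\bar z-z_i\ge0$. By \eqref{eq:z} and $g_{i+1}\ge g_i$, we have $y_i'\ge iy_{i+1}-Cy_i$ for some constant $C$. Suppose that some $y_j$ with $j\le b$ is positive. It then stays positive, and so does the average $y_{b+1}$. Consequently $y_b,\dots,y_1$ are all positive at later times, contradicting $\max_iz_i=\bar z$. Hence $z_i=c$ for all $i$, and the limit set consists of fixed points.

A fixed point solves $i(w_i-w_{i+1})=c(1-w_i^d)$. Given $c>0$, these equations determine $w_b,\dots,w_1$ successively, each as a strictly increasing function of $c$. Only one value of $c$ can therefore give $\sum_iw_i=b\rho$.
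\end{proof}

\section{Conclusions}\label{sec:concl}

With FCFS servers and IHR job sizes, breaking ties in favor of the oldest job in service makes JSQ($d$) monotone for a total order on the server states. We used this to show that the fixed point is attracting at every load below one and predicts each tail probability up to $O(1/N)$. It also gives the best stationary mean response time that an admissible policy can reach in a large system. A related maximum principle settles global attraction for $d$-choices garbage collection under uniform writes.

For JSQ($d$) with random ties we obtained only the lower bound of Theorem~\ref{th:opt}. Our arguments do not cover hazard rates that are not monotone, preemptive scheduling, or garbage collection with hot and cold data.

\appendix

\section{Proof of Lemma \ref{lem:volt}}\label{app:volt}

For bounded measurable $f$, the function $V=Kf$ is locally Lipschitz. Almost everywhere $V'=f-I$, where
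\[
I(a)=\bar G(a)\int_0^a\frac{f(b)h(b)}{\bar G(b)}\,db .
\]
As $I'=h(f-I)=hV'$, we find
\begin{equation}\label{eq:inv}
V'(a)+\int_0^ah(b)V'(b)\,db=f(a)\quad\text{a.e.}
\end{equation}

We interpret this through a dual process, in the spirit of \cite{Sieg}. Let $H$ be the measure with $H([0,b])=h(b)$. Let $Y_t$ start at $a<\omega$ and decrease at unit speed. From $y$ it jumps into $dy'\subset[0,y]$ at rate $H(dy')$. Its jump rate is at most $h(a)$, and it reaches $0$ at a time $\tau\le a$. By Fubini's theorem, its generator is
\[
\mathcal AV(y)=-V'(y)+\int_{[0,y]}\bigl(V(y')-V(y)\bigr)H(dy')=-V'(y)-\int_0^yhV' .
\]
So \eqref{eq:inv} states that $\mathcal AKf=-f$ almost everywhere. Before $\tau$ the process spends no time in null sets, so Dynkin's formula applies to $Kf$. Taking $f=1$ gives $E[\tau]=(K1)(a)\le1$.

The function $u$ satisfies $\mathcal Au=qu-r$ almost everywhere. The Feynman--Kac formula gives $u(a)=u(0)\alpha(a)+\beta(a)$, with
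\[
\alpha(a)=E\bigl[e^{-\int_0^\tau q(Y_s)ds}\bigr],\qquad
\beta(a)=E\int_0^\tau e^{-\int_0^tq(Y_s)ds}\,r(Y_t)\,dt .
\]
By Jensen's inequality $e^{-d}\le\alpha\le1$. The claims on $\beta$ follow from $E[\tau]\le1$. Letting $a\uparrow\omega$ gives $|u(0)|\le e^d(|u(\omega)|+\|r\|)$. Since $\|u\|\le|u(0)|+\|r\|$, this proves \eqref{eq:volt}.

\section{Proof of Lemma \ref{lem:erg}}\label{app:erg}

Start from the empty system and put $f_0=1$. Sum \eqref{eq:bal} over $k\ge j$, drop the negative terms on the right and let $a\uparrow\omega$. As $A_{j-1}(\cdot,t)\le f_{j-1}(\omega,t)$, this gives
\[
\int_0^Tf_j(\omega,t)\,dt\le\lambda\int_0^Tf_{j-1}(\omega,t)\,dt .
\]
The mean number of jobs, averaged over $[0,T]$, is therefore at most $N\lambda/(1-\lambda)$. Let $M=2N\lambda/(1-\lambda)$. In expectation, the system holds at most $M$ jobs during at least half of $[0,T]$.

In such a state the remaining work has mean at most $M$. By Markov's inequality, the system is empty $2M$ time units later with probability at least $e^{-2\lambda NM}/2$. So the expected fraction of time that it is empty stays bounded away from zero as $T\to\infty$.

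The system regenerates whenever it empties, and the empty periods are exponential with rate $\lambda N$. The regeneration cycles must thus have a finite mean, and they have a density. Such a regenerative process converges in total variation to a stationary distribution \cite[Chapter VI]{Asm}.

Now couple an arbitrary initial configuration with the empty one. By \eqref{eq:work} and Proposition~\ref{prop:mono}, the total time during which the former has more busy servers has a finite mean. The latter is empty for an infinite total time, so the former empties almost surely. This gives convergence from every initial state, and hence uniqueness. Exchangeability follows from uniqueness and symmetry. The last claim follows from \eqref{eq:tail} and $A_{k-1}(\omega)\le f_{k-1}(\omega)$.

\end{document}
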